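\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=3cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\cH}{\mathcal H}
\newcommand{\cC}{\mathcal C}
\newcommand{\cF}{\mathcal F}

\title[Monotone investment rules with time-to-build]{When does more capital mean less investment? Monotone rules for stochastic control problems with time-to-build}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the scalar investment problem with additive noise, no depreciation, and a construction lag with an arbitrary probability law. We determine the laws for which optimal investment is nonincreasing in installed capital, for all smooth concave production functions, smooth strongly convex costs, bounds on the investment rate, and paths of committed capital net of demand. With noise there are, up to a dead time, exactly two kinds: an exponential law with a possible atom at zero, and two \emph{equal} instalments. Without noise one must add all two-point laws and all sums of independent exponential times. In particular, a compactly supported lag with a nonzero absolutely continuous part never has the property.
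\end{abstract}

\maketitle

\section{Introduction}

This paper concerns the direction in which an optimal control responds to the state when the control acts with a delay. We start from the investment model with time-to-build of de Feo \cite[Section 6.2]{dF}, with linear drift and additive noise:
\begin{equation}\label{eq:sdde}
dy(t)=\Big[b_0u(t)+\int_{-d}^0p_1(\xi)u(t+\xi)\,d\xi\Big]dt+\sigma\,dW(t).
\end{equation}
Here $y$ is capital, $u(t)\in[0,\bar u]$ is investment, $b_0\ge0$ and $0\le p_1\in L^2([-d,0])$. Given a concave production function $F$ and a convex cost $C$, one minimizes
\[
\E\int_0^\infty e^{-\rho t}\big(C(u(t))-F(y(t))\big)\,dt .
\]
In \cite{dF} the equation is lifted to $X=\R\times L^2([-d,0])$, following \cite{VK,GMa}, and for large $\rho$ the value function $V$ is characterized as the viscosity solution of an HJB equation on $X$. In a state $x=(x_0,x_1)$, the number $x_0$ is installed capital and $x_1$ lists the deliveries already scheduled.

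Optimal investment is a nondecreasing function of $-\langle DV(x),(b_0,p_1)\rangle_X$. If $p_1=0$, the convexity of $V$ shows at once that a firm with more capital invests less. If $p_1\ne0$, the control no longer moves the state in the direction $x_0$, and convexity says nothing. So we ask:
\begin{center}
\emph{For which lags is optimal investment always nonincreasing in installed capital?}
\end{center}
To see what can go wrong, think of two future peaks of demand. Installed capital serves both equally, whereas investment serves the second better. It may happen that a later investment is more tilted towards the first peak than today's investment is. It can then be replaced by a combination of installed capital and today's investment, and these two become complements.

We allow the lag to have any probability law $\mu$ on $[0,\infty)$, so pointwise and unbounded delays are included. We call $\mu$ \emph{monotone} if the property holds for every technology satisfying Assumption \ref{hp:tech} and every path of committed capital net of demand. Consider the following laws, each possibly shifted by a dead time $\tau\geq0$:
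\begin{enumerate}
\item[(K)] $b\delta_0+(1-b)\,\mathrm{Exp}(\lambda)$, with $0\le b\le1$ and $\lambda>0$;
\item[(T)] $b\delta_0+(1-b)\delta_d$, with $0<b<1$ and $d>0$;
\item[(P)] the law of $\sum_j\theta_jE_j$, where the $E_j$ are independent standard exponential variables, $\theta_j\ge0$ and $0<\sum_j\theta_j<\infty$.
\end{enumerate}
Theorem \ref{th:main} states that \emph{for $\sigma>0$ the monotone laws are exactly \textup{(K)}, and \textup{(T)} with $b=1/2$, while for $\sigma=0$ they are exactly \textup{(K)}, \textup{(T)} and \textup{(P)}.} Thus an arbitrarily small noise changes the answer. Two consecutive exponential stages of construction are monotone without noise and are not with noise. Among the two-point laws only the symmetric one survives. The negative statements use the freedom in the committed path; see Remark \ref{rem:scope}.

The known monotonicity results mostly concern a single fixed lag. In inventory theory they go back to Karlin and Scarf \cite{KS}; see also Zipkin \cite{Z}. In capacity expansion, Bar-Ilan, Sulem and Zanello \cite{BSZ} and A\"id, Federico, Pham and Villeneuve \cite{AFPV} reduce the problem to one without delay for the committed capacity, and obtain threshold rules. For distributed delays this reduction is not available. The works \cite{dF,dFFS,GM,GMa} deal with existence, uniqueness and regularity for the HJB equation, and not with the sign of the response. To our knowledge no classification of monotone lags has been published, with or without noise.

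Some of the tools are borrowed. The idea that the sign of a cross derivative in a separable convex program is decided by minimal linear dependencies comes from network flows, in Gale and Politof \cite{GP} and Granot and Veinott \cite{GV}. General conditions for preservation of supermodularity under optimization are in Chen, Long and Qi \cite{CLQ}. The family (P) enters through Schoenberg's theorem on P\'olya frequency functions \cite{S}. The main new step is Lemma \ref{lem:noise}. It uses rare events of the Brownian motion to produce a constraint that binds the present decision but is not affected by later ones.

Section \ref{sec:setup} contains the model. Section \ref{sec:finite} reduces the question to problems with finitely many dates, and Section \ref{sec:sign} turns these into sign conditions on the distribution function of $\mu$. In Section \ref{sec:class} we solve the sign conditions and prove the main theorem. Section \ref{sec:appl} returns to \eqref{eq:sdde} and to some classical lags.

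\section{Setup and assumptions}\label{sec:setup}

Fix $\rho>0$, $\sigma\ge0$, a real Brownian motion $W$ with augmented filtration $(\cF_t)$, and a probability measure $\mu$ on $[0,\infty)$. Let $k(t)=\mu((-\infty,t])$, $t\in\R$. This is the fraction of an investment that is in place $t$ units of time after it is made.

Let $\cH=L^2([0,\infty),e^{-\rho t}dt)$, with inner product $\langle\cdot,\cdot\rangle$, and set
\[
Ku(t)=\int_0^tk(t-s)u(s)\,ds,\qquad K^*f(s)=\int_0^\infty e^{-\rho t}k(t)f(s+t)\,dt .
\]
The operator $K$ is bounded on $\cH$, with adjoint $K^*$. Taking Laplace transforms shows that it is injective. We write $\one$ for the constant function $1$, and $\kappa=\langle k,\one\rangle>0$, so that $K^*\one=\kappa\one$.

\begin{assumption}\label{hp:tech}
A \emph{technology} is a triple $(\bar u,F,C)$ such that
\begin{enumerate}[(i)]
\item $0<\bar u<\infty$;
\item $F\in C^2(\R)$, $F'>0$, $F''\le0$, and $F',F''$ are bounded;
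\item $C\in C^2([0,\bar u])$, $C'\ge0$ and $C''>0$.
\end{enumerate}
\end{assumption}

Controls are progressively measurable processes with values in $[0,\bar u]$. For $h\in\cH$ the state and the value function are
\begin{equation}\label{eq:V}
y=h+Ku+\sigma W,\qquad V(h)=\inf_u\E\int_0^\infty e^{-\rho t}\big(C(u(t))-F(y(t))\big)dt .
\end{equation}
The function $h$ is the \emph{committed path}: the capital that will be in place without further investment, net of any deterministic demand. Adding $\alpha$ units of installed capital replaces $h$ by $h+\alpha\one$.

\begin{remark}\label{rem:link}
In \eqref{eq:sdde}, choose the unit of investment so that $\mu=b_0\delta_0+p_1(-s)1_{[0,d]}(s)\,ds$ has mass one. By the formula for the semigroup in \cite[Section 3]{dF}, the first component of the lifted process started at $x\in X$ is the process $y$ in \eqref{eq:V} with
\[
h_x(t)=x_0+\int_{-(t\wedge d)}^0x_1(\xi)\,d\xi .
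\]
In particular $h_{(1,0)}=\one$ and $h_{(b_0,p_1)}=k$.
\end{remark}

Let $\Gamma(q)$ be the maximizer of $qu-C(u)$ on $[0,\bar u]$. The map $\Gamma$ is Lipschitz and nondecreasing, and it is strictly increasing on $[C'(0),C'(\bar u)]$.

\begin{lemma}\label{lem:basic}
For each $h\in\cH$ there is a unique optimal pair $(u^h,y^h)$. The function $V$ is convex and $C^1$ on $\cH$, with $DV(h)=-\E F'(y^h)$. A version of $u^h$ satisfies, in $L^2(\Omega)$,
\[
\lim_{t\downarrow0}u^h(t)=\pi(h):=\Gamma(q(h)),\qquad\text{where } q(h)=-\langle DV(h),k\rangle .
\]
\end{lemma}

\begin{proof}
The cost is jointly convex in $(h,u)$ and strongly convex in $u$, on a closed convex subset of $L^2(\Omega;\cH)$. Its gradient in $u$ is Lipschitz in $h$. Hence $V$ is convex, and $u^h$ exists, is unique and is Lipschitz in $h$. Using $u^h$ at $h+f$ gives
\[
V(h+f)\le V(h)-\langle\E F'(y^h),f\rangle+\tfrac12\|F''\|_\infty\langle f,f\rangle .
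\]
Together with convexity, this proves the formula for $DV$, which is continuous in $h$. The first order condition reads $u^h(t)=\Gamma\big(\E[(K^*F'(y^h))(t)\mid\cF_t]\big)$. The process $K^*F'(y^h)$ is bounded and continuous, and $\cF_{0+}$ is trivial, so we may let $t\downarrow0$.
\end{proof}

The continuous map $\pi$ is the optimal investment rule.

\begin{definition}
The law $\mu$ is \emph{monotone} (for the given $\rho,\sigma$) if $\alpha\mapsto\pi(h+\alpha\one)$ is nonincreasing for every technology and every $h\in\cH$.
\end{definition}

We say that $v:\cH\to\R$ \emph{has increasing differences} if
\begin{equation}\label{eq:ID}
v(h+\alpha\one+\beta k)+v(h)\ge v(h+\alpha\one)+v(h+\beta k)\qquad\forall h,\ \forall\alpha,\beta\ge0 .
\end{equation}
This property is preserved by pointwise limits, translations, positive multiples and addition of affine functions. It holds for $V$ if and only if $\alpha\mapsto q(h+\alpha\one)$ is nonincreasing for every $h$.

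\section{Finite dimensional representation}\label{sec:finite}

Fix dates $0<t_1<\dots<t_N$. In $\R^N$ we write
\[
\one=(1,\dots,1),\qquad k_s=(k(t_i-s))_{i},\qquad Z(t)=(\sigma W(t\wedge t_i))_{i}.
\]
For functions on $\R^N$, increasing differences means \eqref{eq:ID} with $k_0$ in place of $k$.

A \emph{discrete problem started at $s\geq0$} is given by decision times $s\le s_1<\dots<s_n$, with $n\ge0$, and by convex functions $g_i$ and $c_j$. Its value at $z\in\R^N$ is
\begin{equation}\label{eq:disc}
v(z)=\inf_\xi\E\Big[\sum_ig_i\Big(z_i+Z_i(\infty)-Z_i(s)+\sum_j\xi_jk(t_i-s_j)\Big)+\sum_jc_j(\xi_j)\Big],
\end{equation}
where each $\xi_j$ is real and $\cF_{s_j}$-measurable. We use two classes of such problems.
\begin{itemize}
\item \emph{Box problems}: $c_j=0$ on an interval $[-R_j,R_j]$ and $c_j=+\infty$ outside it; the $g_i$ are nonnegative and grow at most exponentially.
\item \emph{Smooth problems}: $s=0<s_1$; $g_i,c_j\in C^2(\R)$; $g_i',g_i''$ are bounded and $\inf c_j''>0$.
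\end{itemize}
By dynamic programming, $v$ is obtained from $\sum_ig_i(z_i)$ by applying alternately, backwards in time, the operators
\begin{equation}\label{eq:DP}
P_{s',s}w(z)=\E\, w(z+Z(s)-Z(s')),\qquad w\mapsto\min_\xi\big[c_j(\xi)+w(\cdot+\xi k_{s_j})\big].
\end{equation}
In particular, $v$ does not change if we use any other filtration for which $W$ is a Brownian motion.

\subsection{Monotonicity passes to box problems}

Let $\mathcal E$ be the space of continuous functions on $\R^N$ for which all the norms $\sup_ze^{-\delta|z|^2}|v(z)|$, $\delta>0$, are finite, with the topology of these norms. A sequence that converges locally uniformly, and is dominated by an element of $\mathcal E$, converges in $\mathcal E$. For box problems the operators \eqref{eq:DP} are continuous on $\mathcal E$.

Let $\cC_s$ be the closure in $\mathcal E$ of the set of value functions of box problems started at $s$. Its elements are convex and nonnegative. Moreover
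\begin{equation}\label{eq:closure}
v\in\cC_s\quad\Longrightarrow\quad P_{s',s}v\in\cC_{s'}\ \ (0\le s'\le s),\qquad T_sv:=\inf_{\xi\in\R}v(\cdot+\xi k_s)\in\cC_s .
\end{equation}
Indeed, the minima over $|\xi|\le R$ belong to $\cC_s$, are dominated by $v$, and decrease to $T_sv$. The convergence is locally uniform by convexity.

\begin{prop}\label{prop:down}
If $\mu$ is monotone, then every $v\in\cC_0$ has increasing differences.
\end{prop}

\begin{proof}
\emph{Step 1. For every $\bar u$, the function $V_0(h)=\inf_u\E\int_0^\infty e^{-\rho t}|y(t)|dt$ has increasing differences.}

Let $F_n(y)=-\frac2n\log(1+e^{-ny})$, so that $0<F_n'<2$ and $F_n(y)\to y-|y|$ uniformly. Choose $C_n$ as in Assumption \ref{hp:tech}, with $C_n'(0)=0$, $C_n'(\bar u)=2\kappa$ and $C_n(u)\to\kappa u$ uniformly. For this technology $q(h)$ lies in $(0,2\kappa)$, where $\Gamma$ is strictly increasing. So the monotonicity of $\pi$ gives that of $q$, and the value function has increasing differences. The limiting running cost is $\kappa u-y+|y|$, and $\E\langle\kappa u-y,\one\rangle=-\langle h,\one\rangle$ for every control. The claim follows.

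\smallskip
\emph{Step 2. Let $g(t,y)$ be convex and Lipschitz in $y$, and piecewise constant in $t$ with finitely many pieces. Then $V_g(h)=\inf_u\E\int_0^\infty e^{-\rho t}g(t,y(t))dt$ has increasing differences.}

We may assume that $g(t,0)=0$ and that $g(t,\cdot)$ is $1$-Lipschitz. Put $\psi(y,a)=|y-a|-|a|$ and $\psi(y,\pm\infty)=\mp y$. Let $a(t,\cdot)$ be the quantile function of the law on $[-\infty,\infty]$ whose distribution function is $(1+\partial_y^+g(t,\cdot))/2$. Comparing derivatives in $y$ gives
\[
g(t,y)=\int_0^1\psi(y,a(t,\theta))\,d\theta .
\]
Let $a_n(t)$ be the truncation to $[-n,n]$ of $a(t,\{nt\})$, where $\{\cdot\}$ is the fractional part. The truncation does not affect $\psi(y,\cdot)$ when $|y|\le n$.

The functionals $y\mapsto\int e^{-\rho t}\psi(y(t),a_n(t))dt$ are $1$-Lipschitz on $L^1(e^{-\rho t}dt)$. On step functions they converge to $\int e^{-\rho t}g(t,y(t))dt$, by averaging of periodic functions. Hence they converge uniformly on compact sets. Every $Ku$ is $\bar u$-Lipschitz and vanishes at $0$. So, for almost every $\omega$, the paths $h+Ku+\sigma W(\omega)$ form a relatively compact subset of $L^1(e^{-\rho t}dt)$. Dominated convergence now gives
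\[
V_0(h-a_n)-\langle|a_n|,\one\rangle\longrightarrow V_g(h),
\]
and Step 1 applies.

\smallskip
\emph{Step 3. The same is true if the controls must vanish outside a Borel set $S$.}

Adding $m(t)y$ to $g$, with $m$ a step function, adds $\langle m,h\rangle+\E\langle K^*m,u\rangle$ to the cost. Since $K$ is injective, the functions $K^*m$ are dense in $\cH$. Therefore the value still has increasing differences after adding $\E\langle f,u\rangle$ to the cost, for any $f\in\cH$. Take $f=\kappa L1_{S^c}$, where $L$ is the Lipschitz constant of $g$. Then replacing $u$ by $u1_S$ never increases the cost, which proves the claim.

\smallskip
\emph{Step 4. Conclusion.}

Each $g_i$ in a box problem is an increasing limit of nonnegative Lipschitz convex functions. By continuity in $\mathcal E$, it suffices to treat a box problem with Lipschitz $g_i$. For small $\varepsilon>0$ take $\bar u\ge2\max_jR_j/\varepsilon$ and
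\[
S_j=[s_j,s_j+2R_j/\bar u),\qquad S=\bigcup_jS_j,\qquad I_i=[t_i+\varepsilon,t_i+2\varepsilon).
\]
Let $g(t,\cdot)=g_i/\int_{I_i}e^{-\rho t}dt$ on $I_i$, and $g=0$ elsewhere. Given $z\in\R^N$, let
\[
h=\sum_i\Big(z_i-\sum_jR_jk(t_i-s_j)\Big)1_{I_i}.
\]
To a control $u$ vanishing outside $S$ associate $\xi_j=\int_{S_j}u-R_j\in[-R_j,R_j]$.

By right continuity, $k(t-s)=k(t_i-s_j)+o(1)$ and $k(t)=k(t_i)+o(1)$ as $\varepsilon\to0$, uniformly for $t\in I_i$ and $s\in S_j$. So the cost of $u$ at $h+\alpha\one+\beta k$ differs from the cost of $\xi$ at $z+\alpha\one+\beta k_0$ by $o(1)$, uniformly in $u$. This remains true if, in the discrete cost, $W$ is replaced by $W^\varepsilon=W(\varepsilon+\cdot)-W(\varepsilon)$.

Every admissible $\xi$ comes from a control that is constant on each $S_j$. Conversely, every $u$ gives a $\xi$ that is admissible for $W^\varepsilon$ and the filtration $(\cF_{t+\varepsilon})$. Thus the values in Step 3 converge to $v(z+\alpha\one+\beta k_0)$, and \eqref{eq:ID} passes to the limit.
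\end{proof}

\subsection{Smooth problems determine monotonicity}

\begin{prop}\label{prop:up}
Suppose that, for all choices of dates, the value function of every smooth problem has increasing differences. Then $\mu$ is monotone.
\end{prop}

\begin{proof}
Fix a technology. Since $V$ is continuous, it suffices to prove \eqref{eq:ID} for $V$ at bounded continuous $h$. Let $\varepsilon=T/N$ and $t_i=s_i=i\varepsilon$ for $1\le i\le N$. Take $z_i=h(t_i)$, $g_i=-\varepsilon e^{-\rho t_i}F$, and $c_j(\xi)=\varepsilon e^{-\rho s_j}C(\xi/\varepsilon)$ with the constraint $\xi\in[0,\varepsilon\bar u]$.

To $\xi$ associate the control $u=\sum_j\varepsilon^{-1}\xi_j1_{[s_j,s_j+\varepsilon)}$. Since $k$ is nondecreasing,
\[
\Big|Ku(t_i)-\sum_j\xi_jk(t_i-s_j)\Big|\le\varepsilon\bar u\sum_j\big(k(t_i-s_j)-k(t_i-s_j-\varepsilon)\big)\le\varepsilon\bar u .
\]
Also $Ku$ is $\bar u$-Lipschitz. Hence, as $N\to\infty$, the discrete cost at $z+\alpha\one+\beta k_0$ differs by $o(1)$, uniformly in $\xi$, from the cost of $u$ on $[0,T]$ at $h+\alpha\one+\beta k$. Any control is the $L^2(\Omega\times[0,T])$-limit of such step controls: average it over the preceding interval. So the discrete values converge to $V(h+\alpha\one+\beta k)$ as $N\to\infty$ and then $T\to\infty$.

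Finally, extend $c_j$ to a strongly convex $C^2$ function on $\R$, drop the constraint, and add $M\operatorname{dist}(\xi,[0,\varepsilon\bar u])^3$. This gives smooth problems. Since the $g_i$ are Lipschitz, their values converge to the constrained value as $M\to\infty$. Thus $V$ has increasing differences, and $\mu$ is monotone by Lemma \ref{lem:basic}.
\end{proof}

\section{Sign conditions}\label{sec:sign}

From now on the dates $t_i$ may be any real numbers, and $k_s=(k(t_i-s))_i$ as before. A \emph{profile} with knots $t_i$ is a function
\[
\phi(s)=\ell(k_s)=\sum_i\ell_i\,k(t_i-s),\qquad s\in\R,
\]
where $\ell$ is a linear form. Its limit at $-\infty$ is $\phi(-\infty)=\ell(\one)$. The function $\ell^2$ has increasing differences if and only if $\phi(0)\phi(-\infty)\ge0$.

\subsection{The determinant condition}

We say that $\mu$ satisfies the \emph{determinant condition} if, for all $n\ge0$, $t_0<\dots<t_n$ and $s_0<s_1<\dots<s_n$,
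\begin{equation}\label{eq:det}
\det[k_{s_0},k_{s_1},\dots,k_{s_n}]\cdot\det[\one,k_{s_1},\dots,k_{s_n}]\ge0 .
\end{equation}
This condition is invariant under shifts of $\mu$. We will often use the following consequence.
\begin{equation}\label{eq:det2}
\parbox{0.85\textwidth}{If a profile $\phi$ with $n+1$ knots vanishes at $s_1<\dots<s_n$, and $k_{s_1},\dots,k_{s_n}$ are linearly independent, then $\phi(s)\phi(-\infty)\ge0$ for all $s<s_1$.}
\end{equation}
Indeed, such a $\phi$ is a multiple of $s\mapsto\det[k_s,k_{s_1},\dots,k_{s_n}]$.

\begin{prop}\label{prop:det}
For every $\sigma\ge0$, a monotone law satisfies the determinant condition. For $\sigma=0$ the converse holds.
\end{prop}

\begin{proof}
Let $\mu$ be monotone. By translation we may take $s_0=0$. We may also take $t_0>0$: the first determinant vanishes if $t_0<0$, and the case $t_0=0$ follows by right continuity. Assume that $k_{s_1},\dots,k_{s_n}$ are independent, as otherwise both determinants vanish.

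For large $s$ we have $|z|^2\in\cC_s$. Apply \eqref{eq:closure}, minimizing at $s_n,\dots,s_1$ in turn. The operators $P$ only add constants to quadratic forms. So, up to an additive constant, $\cC_0$ contains the squared distance from $\operatorname{span}\{k_{s_1},\dots,k_{s_n}\}$. This is a positive multiple of $\det[z,k_{s_1},\dots,k_{s_n}]^2$, and Proposition \ref{prop:down} gives \eqref{eq:det}.

Conversely, let $\sigma=0$ and consider a smooth problem. Put $A=[k_{s_1},\dots,k_{s_n}]$, $G=\operatorname{diag}(g_i'')$ and $\Theta=\operatorname{diag}(c_j'')$, the derivatives being evaluated at the minimizer. By the implicit function theorem, $D^2v=G-GA(\Theta+A^TGA)^{-1}A^TG$. Therefore
\begin{align*}
\det(\Theta+A^TGA)\,D^2v(\one,k_0)&=\det\begin{pmatrix}\one^TGk_0&\one^TGA\\A^TGk_0&\Theta+A^TGA\end{pmatrix}\\
&=\sum_{|I|=|J|+1}\ \prod_{j\notin J}c_j''\prod_{i\in I}g_i''\,\det[\one,A_J]_I\det[k_0,A_J]_I .
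\end{align*}
Here $J$ selects columns and $I$ selects rows; we expanded in $\Theta$ and used the Cauchy--Binet formula. Every term is nonnegative by \eqref{eq:det}, so Proposition \ref{prop:up} applies.
\end{proof}

\subsection{The effect of the noise}

The next lemma is the only place where $\sigma>0$ is used. It says that the decision at time $s'$ can be forced to cancel the forecast $z_i$, even though later decisions also act on the date $t_i$. We charge a cost that matters only after a very large shock. After such a shock all later decisions are at their bounds, so they cannot react to $z_i$.

\begin{lemma}\label{lem:noise}
Let $\sigma>0$, $0<t_1<\dots<t_N$, $0\le s'<s$ and $k(t_i-s')>0$. Define
\[
\Pi z=z-\frac{z_i}{k(t_i-s')}\,k_{s'} .
\]
If $v\in\cC_s$, then $(P_{s',s}v)\circ\Pi\in\cC_{s'}$.
\end{lemma}

\begin{proof}
The map $v\mapsto(P_{s',s}v)\circ\Pi$ is continuous on $\mathcal E$, so we may assume that $v$ is the value of a box problem. Then $w=P_{s',s}v$ is the value of the same problem started at $s'$. Put
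\[
\Delta=Z_i(\infty)-Z_i(s'),\qquad \Xi=\sum_j\xi_jk(t_i-s_j),\qquad B=\sum_jR_jk(t_i-s_j),
\]
so that $|\Xi|\le B$. For $\lambda\geq1$, add to $g_i$ the function
\[
y\mapsto\frac{e^{\lambda B}}{\lambda\,\E e^{\lambda\Delta}}\cosh(\lambda y),
\]
and call $w_\lambda\in\cC_{s'}$ the new value. Let $\mathbb P^\pm$ have density $e^{\pm\lambda\Delta}/\E e^{\lambda\Delta}$. The added expected cost is
\begin{equation}\label{eq:added}
\frac1{2\lambda}\Big(e^{\lambda z_i}\,\E^+e^{\lambda(B+\Xi)}+e^{-\lambda z_i}\,\E^-e^{\lambda(B-\Xi)}\Big).
\end{equation}
Since $B\pm\Xi\ge0$, we obtain
\begin{equation}\label{eq:lower}
w_\lambda(z)\ge w(z)+\lambda^{-1}\cosh(\lambda z_i).
\end{equation}

We claim that there are $M>0$ and $\varepsilon_\lambda\to0$ such that
\begin{equation}\label{eq:upper}
w_\lambda(z)\le w(z)+\varepsilon_\lambda e^{M|z|}\qquad\text{whenever }z_i=0 .
\end{equation}
If $B=0$, this is immediate from \eqref{eq:added}. If $B>0$, then $t_i\ge s$. Hence, under $\mathbb P^\pm$, the increment $Y=W(s)-W(s')$ is Gaussian with mean $\pm\lambda\sigma(s-s')$ and variance $s-s'$. The events
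\[
A_\pm=\{\pm Y>\lambda\sigma(s-s')/2\}\in\cF_s
\]
thus satisfy $\mathbb P^\pm(A_\pm^c)\le e^{-c\lambda^2}$ and $\mathbb P(A_\pm)\le e^{-c\lambda^2}$, with $c=\sigma^2(s-s')/8$.

Take an optimal control for $w(z)$ and replace it on $A_\pm$ by $\xi_j=\mp R_j$ for all $j$. The new control is admissible, and $B\pm\Xi=0$ on $A_\pm$. So \eqref{eq:added} is at most $\lambda^{-1}(1+e^{2\lambda B-c\lambda^2})$. By the Cauchy--Schwarz inequality and the growth of the $g_l$, the original cost increases by at most $Me^{M|z|}\,\mathbb P(A_+\cup A_-)^{1/2}$. This proves \eqref{eq:upper}.

By \eqref{eq:closure}, $T_{s'}w_\lambda\in\cC_{s'}$. By \eqref{eq:upper},
\[
0\le T_{s'}w_\lambda(z)\le w(\Pi z)+\varepsilon_\lambda e^{M|\Pi z|}.
\]
By \eqref{eq:lower}, and since $w$ is continuous and nonnegative, $\liminf_\lambda T_{s'}w_\lambda(z)\ge w(\Pi z)$. So the convex functions $T_{s'}w_\lambda$ converge to $w\circ\Pi$ pointwise, hence locally uniformly, and they are dominated. They therefore converge in $\mathcal E$.
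\end{proof}

We say that $\mu$ satisfies the \emph{pivot condition} if the following holds. Let $s_1>\dots>s_n>s$, let $t_0\ge s_1$, and let $t_1,\dots,t_n$, in any order, satisfy $k(t_j-s_j)>0$. Define
\begin{equation}\label{eq:pivot}
\phi_0=k(t_0-\cdot),\qquad\phi_j=\phi_{j-1}-\frac{\phi_{j-1}(s_j)}{k(t_j-s_j)}\,k(t_j-\cdot).
\end{equation}
Then $\phi_n(s)\phi_n(-\infty)\ge0$.

\begin{prop}\label{prop:pivot}
If $\sigma>0$, every monotone law satisfies the pivot condition.
\end{prop}

\begin{proof}
By translation we take $s=0$, and then all the knots are positive. We use them as the dates of Section \ref{sec:finite}. Let $\ell_0$ be the coordinate at the date $t_0$. For large $s_0$ we have $\ell_0^2\in\cC_{s_0}$. Apply Lemma \ref{lem:noise} successively from $s_{j-1}$ to $s_j$, with the date $t_j$, and call $\Pi_j$ the corresponding projection. We find that $\cC_{s_j}$ contains $\ell_j^2$ plus a constant, where $\ell_j=\ell_{j-1}\circ\Pi_j$. The profile of $\ell_j$ is $\phi_j$. Now apply $P_{0,s_n}$ and Proposition \ref{prop:down}.
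\end{proof}

\subsection{Invariant cones}

Write $e_a=1_{(-\infty,a]}$.

\begin{prop}\label{prop:cones}
For every $\sigma\ge0$, all shifts of the laws \textup{(K)} and of the laws $\frac12(\delta_0+\delta_d)$ are monotone.
\end{prop}

\begin{proof}
\emph{Step 1.} We exhibit a set $\Phi$ of functions on $\R$, closed under multiplication by real numbers, such that for all $t,s\in\R$ and $\phi,\psi\in\Phi$:
\begin{enumerate}[(a)]
\item $k(t-\cdot)\in\Phi$;
\item $\phi(s)\psi-\psi(s)\phi$ agrees on $(-\infty,s]$ with an element of $\Phi$;
\item $\phi(s)\phi(-\infty)\ge0$.
\end{enumerate}
Note that (b) is trivial if $\phi(s)\psi(s)=0$.

For (K), take the multiples of $(1-\gamma e^{\lambda(\cdot-a)})e_a$, with $a\in\R$ and $\gamma\in[0,1]$. Then (a) and (c) are clear. If $\phi(s)\psi(s)\neq0$, the function in (b) is, on $(-\infty,s]$, a combination of $1$ and $e^{\lambda\cdot}$ that vanishes at $s$. So it is a multiple of $1-e^{\lambda(\cdot-s)}$ there.

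For two equal instalments, take the multiples of $e_a+\epsilon e_{a'}$, with $a,a'\in\R$ and $\epsilon\in\{0,1,-1\}$. Again (a) and (c) are clear. If $\phi(s)\ne0$, then on $(-\infty,s]$ we have $\phi/\phi(s)=1+\epsilon e_a$ for some $a<s$ and $\epsilon\in\{0,1,-1\}$. The difference of two such functions belongs to $\Phi$, which gives (b).

\smallskip
\emph{Step 2.} Consider a smooth problem. Let $\mathcal K_s$ be the closed convex cone generated by the quadratic forms $\ell^2$ whose profile agrees on $(-\infty,s]$ with an element of $\Phi$. These cones grow as $s$ decreases. By (a), the Hessian of $\sum_ig_i(z_i)$ lies in all of them.

The operators \eqref{eq:DP} preserve the class of convex $C^2$ functions with bounded first and second derivatives. The first one averages Hessians, so it preserves each $\mathcal K_s$. For the second, write $\eta=k_{s_j}$, and let $Q$ be the Hessian of $w$ at the minimizer. The new Hessian is
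\[
\widetilde Q(z,z)=Q(z,z)-\frac{Q(\eta,z)^2}{c_j''+Q(\eta,\eta)} .
\]
If $Q=\sum_m\ell_m^2$, Lagrange's identity gives
\[
\big(c_j''+Q(\eta,\eta)\big)\widetilde Q=c_j''\,Q+\sum_{m<m'}\big(\ell_m(\eta)\ell_{m'}-\ell_{m'}(\eta)\ell_m\big)^2 .
\]
By (b) and continuity, $Q\in\mathcal K_{s_j}$ implies $\widetilde Q\in\mathcal K_{s_j}$. By backward induction, $D^2v\in\mathcal K_0$ everywhere. Then (c) gives $D^2v(\one,k_0)\ge0$, and Proposition \ref{prop:up} applies.
\end{proof}

\section{The classification of monotone lags}\label{sec:class}

The determinant and pivot conditions pass from $\mu$ to its shift by $-\min\operatorname{supp}\mu$. In the four lemmas below we therefore assume that $\min\operatorname{supp}\mu=0$, so that $k>0$ on $(0,\infty)$.

A function $\Lambda$ is \emph{totally positive} if $\det[\Lambda(t_i-s_j)]\ge0$ for all increasing sequences $(t_i)$, $(s_j)$ of the same finite length. We use two classical results.
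\begin{itemize}
\item (Schoenberg \cite[Theorem 2]{S}; see also \cite[Theorem 2]{G}.) A continuous, nonzero, integrable function $\Lambda$ that vanishes on $(-\infty,0)$ is totally positive if and only if its Laplace transform is $1/\Psi$, where $\Psi(z)=c\,e^{\tau z}\prod_j(1+\delta_jz)$, $c>0$, $\tau\ge0$, $\delta_j\ge0$ and $0<\sum_j\delta_j<\infty$.
\item (Jones and Karlovitz \cite{JK}.) Let $f_1,\dots,f_N$ be linearly independent continuous functions on a compact interval. If no linear combination of them has $N$ strict sign changes, then $\det[f_i(s_j)]$ does not change sign on $\{s_1<\dots<s_N\}$.
\end{itemize}

\begin{lemma}\label{lem:cont}
If $k$ is continuous on $\R$, the determinant condition holds if and only if $\mu$ is of type \textup{(P)}.
\end{lemma}

\begin{proof}
\emph{Step 1. The determinant condition holds if and only if $k$ is totally positive.}

If $k$ is totally positive, both factors in \eqref{eq:det} are nonnegative, because $\one=\lim_{s\to-\infty}k_s$. For the converse, assume inductively that all minors $\det[k(t_i-s_j)]$ of order less than $N$ are nonnegative, where $N\ge2$. Fix $t_1<\dots<t_N$.

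Suppose that a profile $\phi$ with these knots has strictly alternating signs at points $a_0<\dots<a_N$. After a small perturbation, $\phi(-\infty)\ne0$. Choose zeros $s_j\in(a_j,a_{j+1})$ of $\phi$, for $1\le j\le N-1$. Since $\phi(a_0)$ and $\phi(a_1)$ have opposite signs, \eqref{eq:det2} shows that the vectors $k_{s_j}$ are dependent. None of them is zero, because $k_{s_j}\ge k_{a_N}\geq0$ componentwise and $\phi(a_N)\ne0$.

Choose a minimal dependent subfamily $k_{r_1},\dots,k_{r_m}$, with $r_1<\dots<r_m$ and $2\le m<N$. There is $a\in(r_1,r_2)$ with $\phi(a)\ne0$. We now use an argument from the theory of totally nonnegative matrices \cite{GK}. Let $\omega=k_{r_3}\wedge\dots\wedge k_{r_m}$, with $\omega=1$ if $m=2$. The exterior products $k_{r_1}\wedge\omega$ and $k_{r_2}\wedge\omega$ are nonzero and proportional, and their coordinates are nonnegative. Hence $k_{r_1}\wedge\omega=\gamma\,k_{r_2}\wedge\omega$ with $\gamma>0$, and
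\[
k_{r_1}\wedge k_a\wedge\omega=-\gamma\,k_a\wedge k_{r_2}\wedge\omega .
\]
The coordinates of these two exterior products are minors of order $m<N$, so they are nonnegative. Both products must therefore vanish. Thus $k_a$ lies in the span of $k_{r_2},\dots,k_{r_m}$, and $\phi(a)=0$, a contradiction.

For $s_j=t_j-\varepsilon$ with small $\varepsilon>0$, the matrix $[k(t_i-s_j)]$ is triangular with diagonal entries $k(\varepsilon)>0$. By the result of Jones and Karlovitz, all minors of order $N$ are nonnegative.

\smallskip
\emph{Step 2.} The function $k$ is totally positive if and only if $e^{-t}k(t)$ is. The latter has Laplace transform $\hat\mu(z+1)/(z+1)$, where $\hat\mu$ is the Laplace transform of $\mu$. By Schoenberg's theorem, total positivity is equivalent to
\[
\hat\mu(w)\,\Psi(w-1)=w\qquad(\operatorname{Re}w>0)
\]
for some $\Psi$ as above. Since $\hat\mu(0+)=1$, this identity forces exactly one $\delta_j$ to equal $1$ and the others to be smaller than $1$. For the others put $\theta_j=\delta_j/(1-\delta_j)$. We get $\hat\mu(w)=e^{-\tau w}\prod_j(1+\theta_jw)^{-1}$. Here $\tau=0$ by our normalization, and some $\theta_j$ is positive because $k$ is continuous. The computation is reversible.
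\end{proof}

The next two lemmas use one special case of \eqref{eq:pivot}. For $t\geq0$ with $0<k(t)<1$, let
\[
f_t(x)=\frac{k(t+x)-k(t)}{1-k(t)},\qquad x\ge0 .
\]
Given $a,x>0$ and $t'$ with $k(t')>0$, take in \eqref{eq:pivot}
\[
n=2,\qquad s_1=0,\quad s_2=-a,\qquad t_0=T,\quad t_1=t,\quad t_2=t'-a .
\]
As $T\to\infty$ we have $\phi_1(-x)\to-\frac{1-k(t)}{k(t)}f_t(x)$. So the inequality $\phi_2(-a-x)\phi_2(-\infty)\ge0$ yields
\begin{equation}\label{eq:key}
\big[k(t')f_t(a+x)-f_t(a)k(t'+x)\big]\cdot\big[k(t')-f_t(a)\big]\ge0 .
\end{equation}
Hence \eqref{eq:key} holds under the pivot condition.

If $k(0)>0$, then \eqref{eq:key} with $t'=0$ also holds under the determinant condition. Indeed, $\phi_2$ then has the three knots $-a<t<T$ and vanishes at $-a$ and at $0$. The vectors $k_{-a}$ and $k_0$ are nonzero, with first coordinates $k(0)$ and $0$, so they are independent and \eqref{eq:det2} applies.

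\begin{lemma}\label{lem:jump}
If $k$ is discontinuous and the determinant condition holds, then $\mu$ is of type \textup{(K)} or \textup{(T)}.
\end{lemma}

\begin{proof}
\emph{Step 1. If $k$ jumps at $t^*>0$, then $k$ is constant on $[0,t^*)$.}

Otherwise there is $t_0\in(0,t^*)$ with $k(t_0)<k(t^*-)$. Use \eqref{eq:det} with $n=1$, $s_0=-a$, $s_1=0$ and $t_1=t^*-a$. For small $a>0$ the second determinant is positive, so
\[
k(t_0+a)k(t^*-a)\ge k(t^*)k(t_0).
\]
Letting $a\downarrow0$ gives $k(t^*-)\ge k(t^*)$, a contradiction.

It follows that $k$ has at most one jump in $(0,\infty)$ and that $b=k(0)>0$. Let $t^*\ge0$ be the last jump. If $k(t^*)=1$, then $\mu=\delta_0$ or $\mu$ is of type (T). Assume from now on that $k(t^*)<1$.

\smallskip
\emph{Step 2.} Let $t\ge t^*$ with $k(t)<1$. The function $f_t$ is continuous and nondecreasing from $0$ to $1$, so $\{f_t=b\}=[a_-,a_+]$ with $0<a_-\le a_+<\infty$. In \eqref{eq:key} with $t'=0$, let $a\uparrow a_-$ and $a\downarrow a_+$. We get
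\[
f_t(a_++x)\le k(x)\le f_t(a_-+x)\qquad(x\ge0).
\]
Since $f_t$ is nondecreasing, $k(x)=f_t(a_-+x)$ for all $x\geq0$. Hence $k$ is continuous on $[0,\infty)$, and $t^*=0$.

In terms of $S=(1-k)/(1-b)$, the identity reads $S(t+a_-+x)=(1-k(t))S(x)$. So $S(t+a_-)=1-k(t)$, and $t+a_-$ belongs to the closed set
\[
A=\{a\ge0:\ S(a+x)=S(a)S(x)\ \text{ for all }x\ge0\}.
\]
Iterating the identity shows that $S>0$ everywhere. Therefore $A$ is closed under sums and nonnegative differences, and $A\cup(-A)$ is a closed subgroup of $\R$. It is uncountable, because $S(A)\supset(0,1-b]$. Hence $A=[0,\infty)$ and $S(x)=e^{-\lambda x}$ for some $\lambda>0$. This is type (K).
\end{proof}

\begin{lemma}\label{lem:noisy}
Let $\mu$ satisfy the pivot condition. If $\mu$ is of type \textup{(P)}, it is exponential. If $\mu$ is of type \textup{(T)}, then $b=1/2$.
\end{lemma}

\begin{proof}
For type (P), $k$ is a continuous increasing bijection of $[0,\infty)$ onto $[0,1)$. Fix $t,a>0$ and let $t'(a)$ solve $k(t')=f_t(a)$. The second factor in \eqref{eq:key} changes sign at $t'=t'(a)$, so the first factor vanishes there. That is, $f_t(a+x)=k(t'(a)+x)$. Letting $a\downarrow0$ gives $f_t=k$ on $[0,\infty)$ for every $t>0$. So $\mu$ is memoryless, hence exponential.

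For type (T), the pivot condition does not depend on the unit of time, and we take $d=1$. Put $r=(1-b)/b$. Choose $0<a_1<a_2<a_0<1$ and $a_3\in(0,a_2)\setminus\{a_1\}$, and set
\[
t_j=1+a_j\ \ (0\le j\le3),\qquad s_1=1,\quad s_2=a_0,\quad s_3=a_2 .
\]
On $(-\infty,1]$ we have $k(t_j-\cdot)=b(1+re_{a_j})$, and $k(t_j-s_j)=b$ for $j\ge1$. On $(-\infty,s_j]$, the recursion \eqref{eq:pivot} gives
\[
\phi_1=br(e_{a_0}-e_{a_1}),\qquad\phi_2=-br(e_{a_1}+re_{a_2}),\qquad\phi_3=-br(e_{a_1}-r^2e_{a_3}).
\]
Take $s=\max(a_1,a_3)$. The pivot condition gives $1-r^2\ge0$ when $a_3<a_1$, and $1-r^2\le0$ when $a_3>a_1$. Hence $r=1$.
\end{proof}

It remains to check that all two-point laws satisfy the determinant condition. The reason is topological, and the argument is of the kind used for the universal chord theorem \cite{H}.

\begin{lemma}\label{lem:two}
Every law of type \textup{(T)} satisfies the determinant condition.
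\end{lemma}

\begin{proof}
Take $d=1$, $r=(1-b)/b$ and $s_0=0$. We may assume that the first determinant in \eqref{eq:det} is nonzero and, as in Proposition \ref{prop:det}, that $t_0>0$. Let $\xi$ be the unique solution of $\one+\sum_{j=0}^n\xi_jk_{s_j}=0$. By Cramer's rule, we must show that $\xi_0\le0$.

The function $\zeta=1+\sum_j\xi_j1_{[s_j,\infty)}$ is constant on each of the intervals
\[
I_{-1}=(-\infty,0),\quad I_0=[0,s_1),\quad\dots,\quad I_n=[s_n,\infty),
\]
and equals $1$ on $I_{-1}$. The linear system reads $\zeta(t_i)=-r\,\zeta(t_i-1)$ for all $i$, and our goal is $\zeta(0)\le1$.

Form the graph whose vertices are these intervals, and whose $i$-th edge goes from the interval containing $t_i-1$ to the one containing $t_i$. Replacing $\zeta$ by $0$ outside the connected component of $I_{-1}$ gives again a solution. By uniqueness, $\zeta(0)=0$ unless $I_0$ lies in that component. If it does, take a path from $I_{-1}$ to $I_0$ with no repeated vertex. Let $m$ be the number of edges that it crosses forwards minus the number that it crosses backwards. Then $\zeta(0)=(-r)^m$, and it suffices to prove that $m\in\{0,1\}$.

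The first edge goes forwards, from $t_*-1$ to some knot $t_*\in(0,1)$. We draw the path as an arc in the half-plane $\{(t,l):t\ge-1\}$, as follows.
\begin{itemize}
\item Start with the segment from $(-1,-t_*)$ to $(t_*-1,0)$.
\item Draw the $i$-th edge as a segment between $(t_i-1,l)$ and $(t_i,l+1)$, with $l\in\mathbb Z$. Join consecutive edges horizontally, inside the interval that they share.
\item On reaching $I_0$, at height $m$, move horizontally to $(0,m)$. Finish with the segment to $(-1,m-1)$.
\end{itemize}
No two points of this arc differ by a vector $(0,l)$ with $l\in\mathbb Z$. Indeed, the points of integer height have distinct abscissae, because no vertex is repeated. At the other points, $t-\{l\}$ equals $t_*-2$ on the initial segment, $t_i-1$ on the $i$-th edge and $-1$ on the final segment. These numbers are distinct.

So the arc is disjoint from its translate by $(0,1)$. Two disjoint arcs in a half-plane cannot have interlacing endpoints on its boundary. Hence the endpoints of our arc are at distance at most $1$, that is, $|m-1+t_*|\le1$. Since $0<t_*<1$, we get $m\in\{0,1\}$.
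\end{proof}

We now collect the results.

\begin{theorem}\label{th:main}
Let $\rho>0$ and let $\mu$ be any probability measure on $[0,\infty)$. Let $\mu_0$ be its shift by $-\min\operatorname{supp}\mu$. Consider problem \eqref{eq:V}, with technologies as in Assumption \ref{hp:tech}.
\begin{enumerate}[(i)]
\item If $\sigma>0$, then $\mu$ is monotone if and only if
\[
\mu_0=b\delta_0+(1-b)\,\mathrm{Exp}(\lambda)\quad(0\le b\le1,\ \lambda>0)\qquad\text{or}\qquad\mu_0=\tfrac12(\delta_0+\delta_d)\quad(d>0).
\]
\item If $\sigma=0$, then $\mu$ is monotone if and only if $\mu_0$ is of type \textup{(K)}, \textup{(T)} or \textup{(P)}.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\mu$ be monotone. By Proposition \ref{prop:det} and Lemmas \ref{lem:cont} and \ref{lem:jump}, $\mu_0$ is of type (K), (T) or (P). If $\sigma>0$, Proposition \ref{prop:pivot} and Lemma \ref{lem:noisy} reduce this list to the one in (i).

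Conversely, the laws in (i) are monotone for every $\sigma\ge0$, by Proposition \ref{prop:cones}. For $\sigma=0$, the laws (P) and (T) and their shifts are monotone by Lemmas \ref{lem:cont} and \ref{lem:two} and Proposition \ref{prop:det}.
\end{proof}

\section{Applications}\label{sec:appl}

\subsection{Investment with a bounded time-to-build}

In the model \eqref{eq:sdde}, every nonzero delay kernel can reverse the response of investment.

\begin{cor}\label{cor:dF}
Let $\rho>0$, $\sigma\ge0$, $b_0\ge0$, and let $p_1\ge0$ be a nonzero element of $L^2([-d_0,0])$, extended by zero. There is a technology with the following property. For every sufficiently large $d$ there are $x_0<x_0'$ and a smooth $x_1\in L^2([-d,0])$ such that optimal investment is strictly larger at the state $(x_0',x_1)$ than at $(x_0,x_1)$.
\end{cor}

\begin{proof}
The law $\mu$ of Remark \ref{rem:link} has bounded support and is not purely atomic, so it is in neither list of Theorem \ref{th:main}. Hence $\pi(h+\alpha\one)>\pi(h)$ for some technology, some $h\in\cH$ and some $\alpha>0$. Since $\pi$ is continuous, we may take $h$ smooth with compact support. For large $d$ we then have $h=h_x$, with $x_0=h(0)$ and $x_1(\xi)=h'(-\xi)$. Take $x_0'=x_0+\alpha$.
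\end{proof}

The same $h$ also describes a firm with no past investment that faces the smooth deterministic demand $h(0)-h(t)$, when $F$ is applied to capital net of demand.

\subsection{Classical lag distributions}

Theorem \ref{th:main} settles the standard specifications.
\begin{enumerate}[(i)]
\item A fixed lag, and the exponential lag that corresponds to Koyck's model \cite{K}, are monotone at every noise level.
\item A gamma lag of shape $\nu$ is monotone for $\sigma=0$ exactly when $\nu$ is an integer, since otherwise $1/\hat\mu$ is not entire. These are the continuous time versions of Solow's Pascal lags \cite{So}. For $\sigma>0$ only $\nu=1$ remains.
\item Delivery in two instalments is always monotone for $\sigma=0$. For $\sigma>0$ it is monotone exactly when the instalments are equal. Delivery in three or more instalments, or at a uniform rate, is never monotone.
\end{enumerate}

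\begin{remark}\label{rem:scope}
The positive statements hold at every committed path, hence at every state generated by a history of investment. The negative statements provide a technology and a path $h$ that may depend on $\mu$, $\rho$ and $\sigma$. This path need not be nondecreasing. We do not claim that it arises from an admissible history with constant demand, nor that Corollary \ref{cor:dF} holds with $d=d_0$. Depreciation, delays in the state and controlled diffusion, which are allowed in \cite{dF}, are not treated here.
\end{remark}

\end{document}
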